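# Local Fisher Information Identifies Additive Noise Models Only up to Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Several causal discovery methods order the variables of an additive noise model (ANM) by comparing local Fisher informations, and their guarantees assume an extra ordering condition. We ask whether a better rule could avoid such a condition if it were given the entire *Fisher profile*: the local Fisher information of every node under every conditioning set. It could not. For every directed acyclic graph (DAG), we exhibit a nonempty, relatively open cone of profiles, each attained exactly by a smooth, faithful, identifiable ANM on every Markov equivalent DAG. For rooted trees, complete DAGs, and all block graphs without v-structures, this cone contains the profile of every regular faithful distribution. On a complete DAG, every positive array that strictly increases with the conditioning set occurs in every causal order. The proof hides the phase of a small ripple in the density behind a secret-sharing scheme, and shows that such schemes span all profiles of a Bayesian network. Linearity changes the answer: a linear non-Gaussian DAG is the unique minimal maximizer of the product of local Fisher informations, without an ordering margin or faithfulness.

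## 1 Introduction

Additive noise generically makes causal directions identifiable from the observational distribution (Hoyer et al., 2008; Peters et al., 2014). Scalable methods replace that distribution by numerical summaries. Fisher Information Completion Search (FiCS; Kang et al., 2026) uses the local Fisher information $I_i(T)$ of a node $i$ given a set $T$. Once a causal order is known, these numbers determine the parents. To find the order, FiCS assumes a positive *ordering margin*: at each step, some source must outscore all nonsources. Does this assumption compensate for a greedy search, or for information missing from the numbers themselves?

Rescaling the variables can destroy the margin, but this does not settle the question. There are $p2^{p-1}$ local Fisher informations and only $p$ scales. Scale-invariant combinations can also carry causal information. For $X_2=\theta X_1+\varepsilon_2$ with $\theta\ne0$, the inequality of Stam (1959) can be written as
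$$
I_1(\varnothing)\,I_2(\{1\})\ \ge\ I_2(\varnothing)\,I_1(\{2\}),
$$
and it is strict outside the Gaussian case. One might therefore expect some combination to orient all identifiable ANMs.

We show that none does. Our main tool is the *Fisher lock*, which adds Fisher information at one node and makes it visible only to prescribed conditioning sets. The available locks depend only on the Markov equivalence class, and an ANM on any member of the class can implement all of them at once.

The paper has three main results.

- **Equal profiles across every equivalence class.** Fisher locks span the profiles of all regular distributions Markov to a DAG. Every strictly positive combination of locks is the exact profile of an identifiable ANM on each equivalent DAG.

- **A complete description for block graphs.** On block graphs without v-structures, every faithful profile arises in this way. In particular, the chains used by Kang et al. to separate FiCS from its competitors have identifiable twins with all arrows reversed.

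- **Margin-free identification of linear models.** The product of local Fisher informations over a DAG is at most the determinant of the Fisher information matrix, with equality exactly for linear models on that DAG.

## 2 Related Work

**Ordering by Fisher information.** ScoreSort (Montagna et al., 2023a) and CaPS (Xu et al., 2024) select leaves by the Fisher information of a node given all remaining nodes. FiCS selects sources using bounded conditioning sets. All three population ordering rules are functions of the Fisher profile. Vo et al. (2026) give a discrete analogue under a nondecreasing-randomness condition. SCORE (Rolland et al., 2022) and NoGAM (Montagna et al., 2023b) use other functionals of the score, and Wu and Xie (2026) use off-diagonal Fisher entries. Our impossibility results do not cover those statistics.

**Failures of particular criteria.** Reisach et al. (2021) document the scale dependence of variance ordering. Montagna et al. (2023a) show that ANMs need not be score-sortable, Kang et al. (2026) give models on which CaPS fails, and Shah et al. (2026) give failures of a leaf-first conditional risk. Each of these results concerns a specified rule. Linear Gaussian models defeat every rule, but they are not identifiable to begin with. Our results concern all functions of the profile and use only identifiable models.

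**Information profiles and secret sharing.** Chaves et al. (2014) and Yeung et al. (2019) study the entropies of all marginals of a graphical model. Rauh (2017) combines secret-sharing schemes to prescribe the Shannon information that subsets carry about a secret. We borrow that idea and, for block graphs, the scheme of Ito et al. (1987). The new steps are the spanning theorem for arbitrary DAGs and the exact realization by scalar additive noise equations. Janzing and Schölkopf (2010) used the monotonicity of Fisher information under translation-covariant mechanisms as a causal asymmetry. Our inequality for linear models is a variant of the score-projection arguments behind Stam's inequality (see Zamir, 1998).

## 3 Nonidentifiability via Fisher Locks

We define the profile and the locks, state the two realization theorems, and apply them to ordering rules.

### 3.1 Fisher Profiles of Additive Noise Models

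Let $G$ be a DAG on $V=[p]$ with maximum indegree $d$ and Markov equivalence class $[G]$. Write $\mathrm{Pa}(i)$ for the parents of $i$ and $\mathrm{Fa}(i)=\mathrm{Pa}(i)\cup\{i\}$. Let $\mathrm{An}(W)$ consist of $W$ and its ancestors. A law is *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$.

A law on $\mathbb R^p$ is *regular* if it has a positive $C^1$ density $p_V$ whose scores $s_i=\partial_i\log p_V$ are square-integrable. For $i\in W$, the marginal density $p_W$ is weakly differentiable and
$$
s_{i,W}:=\partial_i\log p_W=\mathbb E[s_i\mid X_W].
$$
For $i\notin T$, the local Fisher information is
$$
I_i(T):=\mathbb E\big[s_{i,T\cup\{i\}}^2\big]. \tag{1}
$$
The *Fisher profile* is the array $\mathbf I=(I_i(T))_{i\in V,\,T\subseteq V\setminus\{i\}}$. Multiplying $X_i$ by $a\neq0$ multiplies row $i$ by $a^{-2}$ and leaves the other rows unchanged.

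For $T\subseteq T'$, the difference $I_i(T')-I_i(T)$ is the squared $L^2$ distance between the two scores. Hence
$$
I_i(T)\le I_i(T'),\qquad\text{with equality if and only if } X_i\perp X_{T'\setminus T}\mid X_T. \tag{2}
$$
Let $\mathcal L(G)$ be the linear span of the profiles of all regular laws Markov to $G$.

An ANM on $G$ is a system
$$
X_i=f_i(X_{\mathrm{Pa}(i)})+\varepsilon_i \tag{3}
$$
with independent errors. As in Kang et al. (2026), the errors have positive $C^1$ densities with finite Fisher information, and each $f_i$ is continuous and depends on every parent. The ANM is *identifiable* if no ANM on another DAG has the same law.

We call a system (3) *smooth* if each $f_i$ belongs to $C_c^\infty$ and each error is a bounded random variable plus an independent nondegenerate Gaussian. Its joint density is then a positive Schwartz function with finite Fisher information, so the regularity conditions of Kang et al. hold.

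### 3.2 Realization across a Markov Equivalence Class

Take finitely many independent fair bits. Their sums modulo two form a vector space over $\mathbb F_2$. A *scheme* $Y$ assigns a subspace $Y_j$ to each node $j$, and a set $W$ of nodes knows $Y_W:=\sum_{j\in W}Y_j$. The scheme is *Markov* if the joint law of the bits held by the nodes is Markov to $G$.

**Definition 1 (Fisher lock).** A *lock at node $i$* is a Markov scheme $Y$ together with a secret $\sigma\in Y_V$ such that the scheme remains Markov when $\sigma$ is adjoined to $Y_i$. Its profile is the array whose $(i,T)$ entry is $\mathbf 1\{\sigma\in Y_{T\cup\{i\}}\}$ and whose other rows vanish.

Lock profiles have entries in $\{0,1\}$, so there are finitely many, say $e_1,\dots,e_r$. Define
$$
\mathcal K(G):=\Big\{\sum_{k=1}^r\alpha_ke_k:\ \alpha_1,\dots,\alpha_r>0\Big\}.
$$
This is the relative interior of the cone that they generate. The definition refers to $G$ only through its Markov property, so $\mathcal K(H)=\mathcal K(G)$ for $H\in[G]$.

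**Theorem 1 (Fisher profile realization).** *For every DAG $G$, the following statements hold.*

*(a) **Full dimension.** The lock profiles span $\mathcal L(G)$. Thus $\mathcal K(G)$ is a nonempty open subset of $\mathcal L(G)$.*

*(b) **Exact realization.** For every $t\in\mathcal K(G)$ and every $H\in[G]$, some smooth, faithful, identifiable ANM on $H$ has Fisher profile exactly $t$.*

The construction stores the bits of a scheme in the integer parts of the variables, which costs comparatively little Fisher information. It then adds a small, fast ripple in the direction of $x_i$, with sign $(-1)^\sigma$. A marginal that determines $\sigma$ retains the ripple. In any other marginal, the two signs cancel.

If the parents of $i$ know the secret, the ripple is placed in the density of $\varepsilon_i$, and $f_i$ shifts its phase. Otherwise it is placed in the mechanism of a child of $i$ and switched on only during a rare event. Reversing an edge can change which implementation is needed, while the contribution to the profile stays the same. A fixed-point argument removes the approximation error. Appendix A.1 gives the proof.

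### 3.3 Trees, Complete Graphs, and Block Graphs

An undirected graph is a *block graph* if any two vertices on a common cycle are adjacent. Examples include forests, complete graphs, and trees of cliques joined at single vertices.

**Theorem 2 (All faithful profiles on block graphs).** *Suppose that $G$ has no v-structure and that its skeleton is a block graph. Then $\mathcal K(G)$ is exactly the set of profiles of regular laws faithful to $G$. If $G$ is complete, $\mathcal K(G)$ consists of all arrays satisfying*
$$
0<t_i(T)<t_i(T')\qquad\text{whenever } T\subsetneq T'.
$$

For these graphs, additive noise imposes no restriction on a faithful profile. Every regular faithful ANM has an identifiable twin on each equivalent DAG. Thus even a rule that is allowed to abstain cannot certify the direction of a single edge. Appendix A.2 proves the theorem.

### 3.4 Consequences for Ordering Criteria

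**Corollary 1 (What the profile identifies).** *Over regular, faithful, identifiable ANMs, a feature of the DAG is determined by the Fisher profile if and only if it is constant on Markov equivalence classes. For every $G$, any randomized rule that sees only the exact profile errs with probability at least $1-1/|[G]|$ on some such ANM with graph in $[G]$.*

Kang et al. (2026, Theorem 2) prove that population FiCS, with conditioning size $q\ge d$, returns the true DAG when its ordering margin is positive. The next corollary shows that the profile cannot verify this hypothesis.

**Corollary 2 (The ordering margin cannot be read from the profile).**

*(a) For every $G$ and $H\in[G]$, there are smooth identifiable ANMs on $G$ and $H$ with the same profile, the first having a positive ordering margin for all $q\ge d$. Population FiCS returns $G$ on both.*

*(b) Each non-Gaussian chain $\mathcal M_p$ of Kang et al. (2026, Proposition 2) has the same profile as a smooth identifiable ANM on the reversed chain. On the latter model, population FiCS with $q=1$ reverses every edge.*

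## 4 Identifiability of Linear Models without an Ordering Margin

An assumption beyond additive noise is therefore necessary, but it need not compare the noise terms. For a DAG $H$, define
$$
\Phi(H):=\prod_{i\in V}I_i(\mathrm{Pa}_H(i)),
$$
and let $\mathcal J:=(\mathbb E[s_is_j])_{i,j\in V}$ be the Fisher information matrix.

**Theorem 3 (Fisher product criterion).** *For every regular law and every DAG $H$,*
$$
\Phi(H)\le\det\mathcal J.
$$
*Equality holds if and only if $X_i=\sum_{j\in\mathrm{Pa}_H(i)}\theta_{ij}X_j+\varepsilon_i$ for independent errors and some coefficients, possibly zero. Consequently, for a linear ANM on $G$ with non-Gaussian errors, the maximizers of $\Phi$ are exactly the acyclic supergraphs of $G$.*

Rescaling the variables multiplies all values of $\Phi$ by the same constant. The search may be restricted to DAGs of indegree at most $d$, so it needs only marginals of at most $d+1$ variables. No faithfulness or moment condition is required. The theorem also shows that the twins in Corollary 2(b) cannot be linear. It is an identifiability statement, and we make no claim about the cost of maximizing $\Phi$.

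## 5 Discussion

Over general faithful ANMs, local Fisher information recovers the Markov equivalence class and no finer feature of the graph. The ordering margin of FiCS is therefore an identifying assumption. Larger conditioning sets, global search, and scale-invariant combinations of the same numbers cannot remove it. It can be exchanged for a different assumption, such as linearity with non-Gaussian errors, or avoided by using statistics outside the profile.

Our results have two limitations. First, the realizing models have multimodal noise and large derivatives, so the theorems leave room for orientation rules under shape constraints or prescribed derivative bounds. Second, outside the class of Theorem 2 we realize an open cone of profiles. We do not know whether every faithful profile of an arbitrary DAG occurs in every equivalent orientation.

## A Proofs of the Main Results

Unless stated otherwise, $1,\dots,p$ is a topological order of $G$. Arrays carry the maximum norm.

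### A.1 Proof of Theorem 1

We use three lemmas, proved in Appendix B.

**Lemma 1 (Normal form of a lock).** *A scheme is Markov if and only if $Y_{\mathrm{Fa}(j)}\cap Y_{[j-1]}=Y_{\mathrm{Pa}(j)}$ for all $j$. Let $Y$ be Markov, let $\sigma\in Y_V$, and let $c\ge i$ be the least index with $\sigma\in Y_{[c]}$. Then $(Y,\sigma)$ is a lock at $i$ if and only if $i\in\mathrm{Fa}(c)$ and $\sigma\in Y_{\mathrm{Fa}(c)}$.*

We call $c$ the *site* of the lock.

**Lemma 2 (Spanning).** *The profile of every regular law Markov to $G$ lies in $\mathcal S:=\operatorname{span}\{e_1,\dots,e_r\}$.*

**Lemma 3 (Continuous approximate realization).** *Let $\mathcal A\subset(0,\infty)^r$ be compact and let $\epsilon>0$. There are smooth systems (3), indexed by $\alpha\in\mathcal A$, whose profiles $\mathbf I(\alpha)$ are continuous in $\alpha$ and satisfy $\|\mathbf I(\alpha)-\sum_k\alpha_ke_k\|\le\epsilon$. Here a mechanism is allowed to ignore a parent.*

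*Proof of Theorem 1.* Since $\mathcal K(H)=\mathcal K(G)$, it suffices to treat $H=G$.

*Exact realization.* Write $t=\sum_k\alpha_k^0e_k$ with all $\alpha_k^0>0$. Choose a linear map $\Psi:\mathcal S\to\mathbb R^r$ with $\sum_k\Psi(v)_ke_k=v$. Let $\mathcal B\subset\mathcal S$ be the closed ball about zero of radius $\epsilon$, with $\epsilon$ so small that $\mathcal A:=\alpha^0+\Psi(\mathcal B)$ lies in $(0,\infty)^r$. Apply Lemma 3 and consider
$$
v\longmapsto t+v-\mathbf I(\alpha^0+\Psi(v)),\qquad v\in\mathcal B.
$$
This map is continuous, takes values in $\mathcal S$ by Lemma 2, and has values of norm at most $\epsilon$. Brouwer's theorem gives a fixed point, at which the profile equals $t$.

In particular, $\mathcal K(G)\subseteq\mathcal L(G)$, so $\mathcal S\subseteq\mathcal L(G)$. Lemma 2 gives the reverse inclusion and proves (a).

*Faithfulness.* Suppose that $i$ and $j$ are d-connected given $T$. Every DAG admits a faithful nondegenerate Gaussian law (Spirtes et al., 2000). By (2), the linear functional $\mathbf I\mapsto I_i(T\cup\{j\})-I_i(T)$ is therefore not identically zero on $\mathcal L(G)$. It is nonnegative at every $e_k$, so by (a) it is positive at some $e_k$, and hence at $t$. By (2), $X_i$ and $X_j$ are dependent given $X_T$.

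The realizing law is thus faithful. Each mechanism must then depend on every parent, so the system is an ANM on $G$.

*Identifiability.* Suppose that an ANM on $G'$ has the same law. Both densities are continuous, so they agree everywhere. Let $v$ be a leaf of $G'$. Then the conditional densities $p(\cdot\mid x_{-v})$ of $X_v$ are all translates of one density.

Let $g_j$ denote the error densities of our model on $G$. Its mechanisms are bounded, so for fixed $x_{-v}$,
$$
p(x_v\mid x_{-v})=g_v\big(x_v-f_v(x_{\mathrm{Pa}(v)})\big)\,h(x_v),
$$
where $h$ is bounded away from zero and infinity.

Suppose that $v$ has a child $k$ in $G$, and change only $x_k$. This translates the conditional density by some $\delta$ and leaves $f_v$ unchanged. Hence $g_v(x+\delta)\ge\kappa g_v(x)$ for all $x$ and some $\kappa>0$. Iterating gives $g_v(N\delta)\ge\kappa^Ng_v(0)$, and the Gaussian tail of $g_v$ forces $\delta=0$. Thus $X_v$ and $X_k$ are independent given all other variables, contrary to faithfulness.

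So $v$ is a leaf in both graphs. Its conditional density determines its mechanism up to an additive constant, and hence determines its parents. Deleting $v$ leaves a smooth faithful ANM, and induction gives $G'=G$. ∎

### A.2 Proof of Theorem 2

We use two standard facts (Lauritzen, 1996). In a DAG without v-structures, d-separation coincides with separation in the skeleton. A chordal graph has an acyclic orientation without v-structures that begins with any prescribed ordered clique.

Fix $i$, and let $C$ range over the components of the skeleton after $i$ is deleted. The neighbors of $i$ in $C$ form a clique $K_C$, because any two of them lie on a cycle through $i$. For $T\subseteq C$, let $D(T)$ be the set of nodes of $C\setminus T$ that can be reached from $i$ by a path avoiding $T$. If $D(T)$ is nonempty, it meets $K_C$ and is connected.

Every $t\in\mathcal L(G)$ satisfies
$$
\begin{aligned}
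t_i(T)-t_i(\varnothing)&=\sum_C\{t_i(T\cap C)-t_i(\varnothing)\}&&(T\subseteq V\setminus\{i\}),\\
t_i(T)&=t_i(C\setminus D(T))&&(T\subseteq C).
\end{aligned}\tag{4}
$$
It suffices to check this for profiles. The components are independent given $X_i$, so
$$
s_{i,T\cup\{i\}}-s_{i,\{i\}}=\sum_C\big(s_{i,(T\cap C)\cup\{i\}}-s_{i,\{i\}}\big).
$$
Given $X_i$, the summands are independent and centered. This proves the first identity. The second follows from (2), since $T$ separates $i$ from $C\setminus(D(T)\cup T)$.

*Decomposition into locks.* Let $t$ be any nonnegative array that is nondecreasing in $T$ and satisfies (4). Then
$$
t_i(T)=t_i(\varnothing)+\sum_C\int_{t_i(\varnothing)}^{t_i(C)}\mathbf 1\{t_i(T\cap C)>\lambda\}\,d\lambda .
$$
The constant row is the profile of a lock with $\sigma=0$. We show that each integrand is also a lock profile.

Fix $C$ and $\lambda\in[t_i(\varnothing),t_i(C))$, and put
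$$
\mathcal D:=\{D(N):N\subseteq C,\ t_i(N)\le\lambda\}.
$$
By (4), each member of $\mathcal D$ is nonempty. If $t_i(T\cap C)\le\lambda$, then $T$ misses $D(T\cap C)\in\mathcal D$. Conversely, if $T$ misses $D(N)$ with $t_i(N)\le\lambda$, then
$$
t_i(T\cap C)\le t_i(C\setminus D(N))=t_i(N)\le\lambda.
$$
Thus the integrand equals one exactly when $T$ meets every member of $\mathcal D$.

For each $D\in\mathcal D$, give an independent bit $\xi_D$ to all nodes of $D$, and set $\sigma=\sum_D\xi_D$. Then $\sigma\in Y_{T\cup\{i\}}$ exactly when $T$ meets every $D$. The scheme is Markov, because a connected set that meets two separated sets also meets their separator. Choose an equivalent DAG in which $K_C$ precedes $i$. There $\sigma\in Y_{\mathrm{Pa}(i)}$, so Lemma 1 shows that $(Y,\sigma)$ is a lock. Hence $t$ is a nonnegative combination of lock profiles.

*Faithful profiles are interior.* Let $t$ be the profile of a regular faithful law. Then $t_i(\varnothing)>0$. Each inequality $t_i(T\cup\{j\})\ge t_i(T)$ is either strict or corresponds to a d-separation, in which case it is an identity on $\mathcal L(G)$. The decomposition therefore applies to a whole neighborhood of $t$ in $\mathcal L(G)$, which gives $t\in\mathcal K(G)$. Theorem 1(b) gives the converse.

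For complete $G$, the identities (4) are vacuous. The locks then generate all nonnegative nondecreasing arrays, and the interior of that cone is as stated. ∎

### A.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* By (2) and faithfulness, the profile determines $[G]$. By Theorem 1(b), one profile is shared by models on all members of $[G]$. On that input, a randomized rule assigns probability at most $1/|[G]|$ to some member. ∎

*Proof of Corollary 2.* The cone $\mathcal K(G)$ is invariant under positive scaling of rows, so it contains an array with $t_i(\mathrm{Pa}_G(i))=1$ for all $i$. Realize this array on $G$ and on $H$. The model on $G$ has equal noise Fisher informations, which implies a positive ordering margin for $q\ge d$ (Kang et al., 2026, Corollary 2). Population FiCS reads only the profile, so (a) follows.

The model $\mathcal M_p$ is a linear chain with nonzero coefficients and alternating Student $t_3$ and Gaussian errors. It is regular, and the cited proposition shows that FiCS recovers it with $q=1$.

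To check faithfulness, let $i<j$, and suppose that no node of $T$ lies between them. Given $X_T$, the density of $(X_i,X_j)$ is $p(x_j\mid x_i)$ times a positive function of $x_i$ and a positive function of $x_j$. Conditional independence would therefore imply $X_i\perp X_j$, but their covariance is nonzero. Theorems 2 and 1(b) now give (b). ∎

### A.4 Proof of Theorem 3

Order the nodes topologically for $H$. Let $u_k=\nabla\log p(X_k\mid X_{[k-1]})\in\mathbb R^p$, with $k$th coordinate $u_{kk}$. These vectors are square-integrable martingale differences whose sum is the joint score. Put
$$
\gamma_k:=\mathbb E[u_{kk}^2]=I_k([k-1])>0,\qquad v_k:=\gamma_k^{-1}\mathbb E[u_{kk}u_k],\qquad w_k:=u_k-u_{kk}v_k .
$$
Orthogonality gives
$$
\mathcal J=\sum_k\gamma_kv_kv_k^\top+\sum_k\mathbb E[w_kw_k^\top].
$$
The vectors $v_k$ form a unit triangular matrix, so the first sum is positive definite with determinant $\prod_k\gamma_k$. The second sum is positive semidefinite. Together with (2), this yields
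$$
\Phi(H)\le\prod_k\gamma_k\le\det\mathcal J.
$$

The second inequality is an equality exactly when all $w_k$ vanish. In that case, the derivatives of $\log p(x_k\mid x_{[k-1]})$ orthogonal to $v_k$ vanish. The conditional density is then a function of $v_k^\top x$, so $v_k^\top X$ is independent of $X_{[k-1]}$. By (2), equality in the first inequality then forces $v_k$ to be supported on $\mathrm{Fa}_H(k)$. This gives the linear model. Conversely, in a linear model on $H$, each $u_k$ is a scalar multiple of a fixed vector and the law is Markov to $H$, so both inequalities are equalities.

The last claim follows from the identifiability argument of Shimizu et al. (2006), which we recall. Suppose that $X=\Theta X+\varepsilon=\Theta'X+\varepsilon'$ are acyclic systems with independent errors, those of the first being non-Gaussian. Then $\varepsilon'=M\varepsilon$ with $M=(\mathrm{Id}-\Theta')(\mathrm{Id}-\Theta)^{-1}$.

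By the Darmois–Skitovich theorem, two independent linear forms in independent variables can share only Gaussian variables (Kagan et al., 1973). So the invertible matrix $M$ is a scaled permutation matrix. Since $M(\mathrm{Id}-\Theta)$ has unit diagonal, a nontrivial cycle of the permutation would give a directed cycle in $G$. Hence $M=\mathrm{Id}$ and $\Theta'=\Theta$. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Lemma 1

The bits known to $W$ have entropy $\dim Y_W$. The scheme is therefore Markov exactly when
$$
\dim Y_{[j]}-\dim Y_{[j-1]}=\dim Y_{\mathrm{Fa}(j)}-\dim Y_{\mathrm{Pa}(j)}\qquad\text{for all }j .
$$
The left side equals $\dim Y_{\mathrm{Fa}(j)}-\dim(Y_{\mathrm{Fa}(j)}\cap Y_{[j-1]})$, which proves the first claim.

Adjoining $\sigma$ to $Y_i$ raises $\dim Y_W$ by $\delta(W):=\mathbf 1\{i\in W,\ \sigma\notin Y_W\}$. Thus $(Y,\sigma)$ is a lock exactly when
$$
\delta([j])-\delta([j-1])=\delta(\mathrm{Fa}(j))-\delta(\mathrm{Pa}(j))\qquad\text{for all }j .
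$$
For $j<i$, both sides vanish. For $j=i$, the condition says that $c=i$ implies $\sigma\in Y_{\mathrm{Fa}(i)}$. For $j>i$, it reads
$$
\mathbf 1\{j=c\}=\mathbf 1\{i\in\mathrm{Pa}(j),\ \sigma\in Y_{\mathrm{Fa}(j)}\setminus Y_{\mathrm{Pa}(j)}\}.
$$
By the first claim, the event on the right already implies $j=c$. Only the condition at $j=c$ remains, and it is the stated one. ∎

### B.2 Proof of Lemma 2

Fix $i$, and view row $i$ as a function of $W=T\cup\{i\}$. Put $A=\mathrm{An}(W)$. The *moral graph* of $A$ joins two nodes if both lie in $\mathrm{Fa}(w)$ for some $w\in A$.

A *pocket* of $W$ is a pair $(S,F)$, where $S$ is a component of $A\setminus W$ in this graph and
$$
F=\{w\in A:\mathrm{Fa}(w)\cap S\ne\varnothing\}.
$$
This grouping of factors is analogous to the c-component factorization of Tian and Pearl (2002).

*Decomposition over pockets.* Let $h_c=\partial_i\log p(X_c\mid X_{\mathrm{Pa}(c)})$. This is a function of $X_{\mathrm{Fa}(c)}$, and it vanishes unless $i\in\mathrm{Fa}(c)$. The $h_c$ are the increments of the martingale $(s_{i,[c]})_{c\ge i}$, so they are orthogonal. Since $s_{i,A}=\sum_{c\in A}h_c$,
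$$
I_i(T)=\sum_{c\in A}\mathbb E[h_c^2]-\mathbb E\operatorname{Var}\Big(\sum_{c\in A}h_c\,\Big|\,X_W\Big).
$$

Each family in $A$ meets at most one component $S$. Given $X_W$, the vectors $X_S$ are therefore independent, with densities proportional to $\prod_{w\in F}p(x_w\mid x_{\mathrm{Pa}(w)})$. The last term splits into a sum, over the pockets of $W$, of
$$
\mathbb E\operatorname{Var}\Big(\sum_{c\in F}h_c\,\Big|\,X_{\bigcup_{w\in F}\mathrm{Fa}(w)\setminus S}\Big).
$$
This number depends on $(S,F)$ and not otherwise on $W$. It vanishes unless $F$ contains some $c$ with $i\in\mathrm{Fa}(c)$.

Now fix $c$ with $i\in\mathrm{Fa}(c)$, and let $\Omega=\{W\ni i:c\in\mathrm{An}(W)\}$. It suffices to show that the span of the lock profiles at $i$ contains $\mathbf 1_\Omega$ and, whenever $c\in F$, the function
$$
W\longmapsto\mathbf 1\{(S,F)\text{ is a pocket of }W\}. \tag{5}
$$
The function (5) vanishes outside $\Omega$.

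*An algebra of locks.* A *test* is a Markov scheme $Y$ together with an element $\tau\in Y_{\mathrm{Fa}(c)}$. Say that $W$ *passes* the test if $\tau\in Y_W$. The function $\mathbf 1_\Omega(W)\mathbf 1\{W\text{ passes}\}$ is a lock profile at $i$. For $c=i$, this follows directly from Lemma 1. For $c\ne i$, give a new independent bit $\chi$ to $c$ and all its descendants, and apply Lemma 1 to $\sigma=\chi+\tau$, whose site is $c$.

These functions include $\mathbf 1_\Omega$, by taking $\tau=0$. They are closed under products, by combining two independent schemes and adding their secrets. Their span is thus an algebra of functions on the finite set $\Omega$. It contains every function on $\Omega$ that takes equal values at sets passing the same tests. We show that (5) is such a function.

*Tests determine the pocket.* Let $W,W'\in\Omega$ pass the same tests, and let $A,A'$ be their ancestral closures. Let $(S,F)$ be a pocket of $W$ with $c\in F$, and choose $u_0\in S\cap\mathrm{Fa}(c)$.

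For $R,B\subseteq V$ with $u_0\in R$, define the test $(R,B)$ as follows.

- Each $u\in R$ draws and holds an independent bit $\xi_u$.
- Each $w\notin B$ holds all sums $\xi_u+\xi_{u'}$ with $u,u'\in R\cap\mathrm{Fa}(w)$, and passes these sums to all its descendants.
- Each $w\in B$ holds the individual bits $\xi_u$ with $u\in R\cap\mathrm{Fa}(w)$, and passes them to all its descendants.

Set $\tau=\xi_{u_0}$. Every node computes its holdings from those of its parents and its own new bit, so the scheme is Markov. A set that avoids $R$ and whose ancestral closure avoids $B$ knows only sums of an even number of the $\xi_u$. Such a set fails the test.

The test $(\{u_0\},\varnothing)$ shows that $u_0\notin W'$. Let $S_0$ be the component of $u_0$ in the moral graph of $A\cap A'$ after $W\cup W'$ is deleted. Whenever $R\supseteq S_0$, both $W$ and $W'$ know $\xi_{u_0}+\xi_u$ for all $u\in S_0$.

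Let $w$ be any node whose family meets $S_0$. The set $W$ passes $(S_0,\{w\})$ exactly when $w\in A$, and likewise for $W'$. Hence
$$
w\in A\iff w\in A'.
$$
Suppose further that $w\in A\cap A'$, and let $v\in\mathrm{Fa}(w)$. Then $W$ passes $(S_0\cup\{v\},\varnothing)$ exactly when $v\in W$, and likewise for $W'$. Hence
$$
v\in W\iff v\in W'.
$$

By these two equivalences, any node of $A\setminus W$ adjacent to $S_0$ in the moral graph of $A$ already lies in $S_0$. The same holds for $A'\setminus W'$. So $S_0$ is a component for both sets, with the same associated set $F$. Since it contains $u_0$, it equals $S$. Thus $(S,F)$ is a pocket of $W'$. ∎

### B.3 Proof of Lemma 3

The intermediate models below have compactly supported Lipschitz densities. For them, we put $s_i=\partial_ip_V/p_V$ on $\{p_V>0\}$, and (1) and the projection formula preceding it still apply. If $\rho_j$ is the score of $\varepsilon_j=X_j-f_j(X_{\mathrm{Pa}(j)})$, then
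$$
s_i=\rho_i(\varepsilon_i)-\sum_{c:\,i\in\mathrm{Pa}(c)}\partial_if_c(X_{\mathrm{Pa}(c)})\,\rho_c(\varepsilon_c). \tag{6}
$$

*A stability bound.* Let $P$ have score $s_i$ and local Fisher information $I_i(T)$. Let $Q$ be any law, let $|\varphi|\le\kappa$, and put $W=T\cup\{i\}$. Then
$$
\Big|I_i(T)^{1/2}-\big\|\mathbb E_Q[\varphi\mid X_W]\big\|_{L^2(Q)}\Big|\le\|s_i-\varphi\|_{L^2(P)}+2\kappa\,\mathrm{TV}(P,Q)^{1/2}. \tag{7}
$$
For $Q=P$, this holds because conditional expectation is a contraction. For general $Q$, use
$$
\big\|\mathbb E_Q[\varphi\mid X_W]\big\|_{L^2(Q)}^2=\sup_{|\psi|\le\kappa}\mathbb E_Q\big[2\varphi\,\psi(X_W)-\psi(X_W)^2\big].
$$
The integrand lies in $[-3\kappa^2,\kappa^2]$. Replacing $Q$ by $P$ therefore changes the supremum by at most $4\kappa^2\,\mathrm{TV}(P,Q)$, which proves (7).

*Step 1: Encoding the locks.* For each $k\in[r]$, choose a lock with profile $e_k$, node $i(k)$, and secret $\sigma_k$. Use the secret zero for the constant rows. Combine independent copies of all the schemes into one Markov scheme $Y$. This preserves the profile and site of each lock.

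Call a lock *early* if its site is its own node, and *late* otherwise. Every node has an early lock. By Lemma 1, we may assume the following.

- If $k$ is early at $i$, then $\sigma_k\in Y_{\mathrm{Pa}(i)}$. Indeed, adding an element of $Y_i$ to the secret does not change the profile.
- If $k$ is late at $i$, its site $c$ is a child of $i$, and $\sigma_k=y_k+\tau_k$ with $y_k\in Y_c\setminus Y_{[c-1]}$ and $\tau_k\in Y_{\mathrm{Pa}(c)}$.

For each $j$, choose a basis of $Y_j\cap Y_{[j-1]}$, called the *old bits*, and extend it by *new bits* to a basis of $Y_j$. Include among the new bits every $y_k$ with site $j$. This is possible because these elements come from independent schemes. The new bits of all nodes are independent and fair. By Lemma 1, each old bit of $j$ is a sum of basis bits of its parents. Fix such expressions for the old bits, the early secrets, and the $\tau_k$.

Let $N_j=N_j^{\rm old}+N_j^{\rm new}$ be the integer whose binary digits are the basis bits of $Y_j$. Let $b$ be a symmetric density that is the square of a function in $C_c^\infty(-1/8,1/8)$. Let $Q$ be the law of $X_j=N_j+U_j$, with independent $U_j\sim b$. Under $Q$, observing $X_W$ amounts to observing $Y_W$ and variables independent of the scheme. Therefore
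$$
\mathbb E_Q[(-1)^\sigma\mid X_W]=(-1)^\sigma\,\mathbf 1\{\sigma\in Y_W\}. \tag{8}
$$

Put $Z(u)=\operatorname{dist}(u,2\mathbb Z)$ and $z(u)=(-1)^{\lfloor u\rfloor}$, so that $Z'=z$ almost everywhere. For even $n\ge16$, define densities
$$
b_k(u)\propto b(u)\exp\{n^{1/2-k}Z(n^ku)\},\qquad k\in[r].
$$
As $n\to\infty$, $b_k/b\to1$ uniformly on $\{b>0\}$. The score of $b_k$ is $b'(u)/b(u)+\sqrt n\,z(n^ku)$.

A *mode vector* $m$ assigns to each node $j$ a lock $m_j$ at $j$. We next define a model $P_m$ for each $m$. Its errors are $N_j^{\rm new}+U_j$ with $U_j\sim b_{m_j}$. Its mechanism at $j$ will depend only on the modes of the proper ancestors of $j$.

*Step 2: Early locks.* The default mechanism is
$$
f_j=N_j^{\rm old}+\sum_{k\text{ early at }j}n^{-k}\sigma_k . \tag{9}
$$
The right side is computed from the digits of the rounded parents. We choose $f_j\in C_c^\infty$ equal to this constant on the cube of radius $1/4$ around each vector of parental digit strings.

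Suppose that all modes are early and all mechanisms are the default. Then $|X_j-N_j|<1/4$, so the gradients in (6) vanish almost surely. Also $\mathrm{TV}(P_m,Q)\to0$ as $n\to\infty$.

For $k=m_j$, the number $n^kX_j-n^kU_j-\sigma_k$ is within $2/n$ of an even integer. Hence, except with probability $O(1/n)$,
$$
z(n^kU_j)=(-1)^{\sigma_k}z(n^kX_j)=:\varphi(X).
$$
It follows that $\|s_j/\sqrt n-\varphi\|_{L^2(P_m)}\to0$. Applying (7) to $\sqrt n\,\varphi$ and using (8) gives
$$
\frac{\mathbf I(P_m)}{n}\longrightarrow\sum_{j\in V}e_{m_j}\qquad(n\to\infty). \tag{10}
$$

*Step 3: Late locks.* Let $a\ge1$. Suppose that exactly one proper ancestor $i$ of $j$ has a late mode $k$, with site $c$. We modify $f_j$ in two cases.

- If $j=c$, set
$$
f_c=N_c^{\rm old}+\sqrt2\,a^{-1}\sin(a^2x_i)\,\zeta(x_{\mathrm{Pa}(c)}).
$$
Here $N_c^{\rm old}$ is extended from the cubes as before, and $\zeta\in C_c^\infty$ satisfies $|\zeta|\le1$ and equals $(-1)^{\tau_k}$ on the cubes.

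- If $j$ is a child of $c$, put $l=m_c$ and compute (9) with the digit $y_k$ of $N_c$ replaced by the parity of $\lfloor n^lx_c\rfloor$. Impose this on the part of the cubes where $\operatorname{dist}(n^lx_c,\mathbb Z)\ge1/n$, and extend it to a $C_c^\infty$ function independent of $a$.

In all other situations, keep the default. This defines $P_m$ for every $m$, and (6) gives
$$
\|\mathbf I(P_m)\|\le C_na^2, \tag{11}
$$
with $C_n$ independent of $a$.

Now let $m$ have exactly one late mode $k=m_i$, with site $c$, and put $l=m_c$. Define $Q'$ like $Q$, except that the children of $c$ use the parity of $\lfloor n^lX_c\rfloor$ as the value of $y_k$.

Under $Q'$, we have $z(n^lX_c)=z(n^lU_c)$. Since $b$ is symmetric and $z$ is odd almost everywhere, $z(n^lU_c)$ is a fair sign independent of $U_cz(n^lU_c)$, and the two together determine $U_c$. The replaced digit is independent of everything else. So (8) also holds under $Q'$, with
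$$
(-1)^{\sigma_k}=\zeta(X_{\mathrm{Pa}(c)})\,z(n^lX_c).
$$

Let $P'$ be $P_m$ with the sine term deleted, and couple $P'$ and $Q'$ node by node. Their conditional laws differ by $o(1)$ in total variation as $n\to\infty$, unless $\operatorname{dist}(n^lX_c,\mathbb Z)<1/n$. That event has probability $O(1/n)$. For fixed $n$, the sine term tends uniformly to zero as $a\to\infty$, so $\mathrm{TV}(P_m,P')\to0$. Therefore
$$
\lim_{n\to\infty}\limsup_{a\to\infty}\mathrm{TV}(P_m,Q')=0 .
$$

For fixed $n$, the only part of any gradient in (6) that is unbounded in $a$ is the term $\sqrt2\,a\cos(a^2x_i)\zeta$ of $\partial_if_c$. All rows other than $i$ thus remain bounded as $a\to\infty$.

For row $i$, note that $X_c=N_c+U_c+O(1/a)$ under $P_m$. So $z(n^lU_c)=z(n^lX_c)$ with probability tending to one. With
$$
\varphi(x):=-\sqrt2\cos(a^2x_i)\,\zeta(x_{\mathrm{Pa}(c)})\,z(n^lx_c),
$$
equation (6) gives
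$$
\limsup_{a\to\infty}\big\|s_i/(a\sqrt n)-\varphi\big\|_{L^2(P_m)}=O(n^{-1/2}).
$$
For $W\ni i$, (8) and the Riemann–Lebesgue lemma give, as $a\to\infty$,
$$
\big\|\mathbb E_{Q'}[\varphi\mid X_W]\big\|_{L^2(Q')}^2=\mathbf 1\{\sigma_k\in Y_W\}\,\mathbb E_{Q'}[2\cos^2(a^2X_i)]\longrightarrow\mathbf 1\{\sigma_k\in Y_W\}.
$$
Applying (7) to $a\sqrt n\,\varphi$, we obtain
$$
\lim_{n\to\infty}\limsup_{a\to\infty}\Big\|\frac{\mathbf I(P_m)}{na^2}-e_k\Big\|=0. \tag{12}
$$

*Step 4: Mixing the modes inside one model.* Given $\alpha\in\mathcal A$, draw independent modes $M_j$. Take $\mathbb P(M_j=k)$ proportional to $\alpha_k$ for early locks at $j$, and to $\alpha_k/a^2$ for late ones. Put $\beta_j=\sum_{k\text{ early at }j}\alpha_k$.

As $a\to\infty$, we have $\mathbb P(M_j=k)\to\alpha_k/\beta_j$ for early $k$, and $a^2\mathbb P(M_j=k)\to\alpha_k/\beta_j$ for late $k$. Two or more late modes occur with probability $O(a^{-4})$, so by (11) their contribution vanishes. These limits are uniform on $\mathcal A$. Equations (10) and (12) yield
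$$
\lim_{n\to\infty}\limsup_{a\to\infty}\ \sup_{\alpha\in\mathcal A}\Big\|\frac{\mathbb E\,\mathbf I(P_M)}{n}-\sum_k\frac{\alpha_k}{\beta_{i(k)}}e_k\Big\|=0. \tag{13}
$$

Fix $n$ and $a$. We now realize $\mathbb E\,\mathbf I(P_M)$ as the profile of a single system (3). Choose $L$ so that every $P_m$ is supported in $(-L,L)^p$. Draw $X$ from $P_M$ and set
$$
\widetilde X_j=X_j+\ell_j(M),\qquad \ell_j(m):=4L\sum_{u\in\mathrm{An}(j)}(r+1)^um_u .
$$
Then $\widetilde X_j$ determines $X_j$ and the modes in $\mathrm{An}(j)$. In particular, the parents of $j$ determine all the modes on which its mechanism $f_j^m$ depends.

Thus $\widetilde X$ satisfies (3) with independent errors $\varepsilon_j+4L(r+1)^jM_j$. On the cube $\ell_{\mathrm{Pa}(j)}(m)+[-L,L]^{\mathrm{Pa}(j)}$, its mechanism is
$$
\ell_j(m)-4L(r+1)^jm_j+f_j^m\big(x_{\mathrm{Pa}(j)}-\ell_{\mathrm{Pa}(j)}(m)\big).
$$
Distinct cubes are disjoint, so this extends to a $C_c^\infty$ function that does not depend on $\alpha$.

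Given $M$, the law of $\widetilde X_W$ depends only on $M_{\mathrm{An}(W)}$. Different values of $M_{\mathrm{An}(W)}$ give disjoint compact supports. Fisher information is translation invariant and averages over such mixtures, so the profile of $\widetilde X$ is exactly $\mathbb E\,\mathbf I(P_M)$.

*Step 5: Smoothing.* Add an independent $N(0,\eta^2)$ variable to each error of $\widetilde X$, keeping the mechanisms. The resulting system is smooth. We claim that its profile converges to that of $\widetilde X$ as $\eta\to0$, uniformly in $\alpha$.

Each unsmoothed error density is a mixture of finitely many fixed densities with disjoint supports. Its score $\rho_j$ therefore does not depend on $\alpha$. Moreover, the smoothed error laws and joint laws converge in total variation, uniformly in $\alpha$.

Given $\delta>0$, choose $\psi_j\in C_c^1$ within $\delta$ of $\rho_j$ in $L^2$ of each mixture component. For any density $g$ with score $\rho\in L^2(g)$, integration by parts gives
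$$
\mathbb E_g(\rho-\psi_j)^2=\mathbb E_g\rho^2+\mathbb E_g[2\psi_j'+\psi_j^2].
$$
Convolution does not increase the first term, and the second term converges uniformly in $\alpha$. Hence, for small $\eta$, the smoothed error score is within $2\delta$ of $\psi_j$ in $L^2$ of the smoothed law.

Let $\varphi$ be the bounded function of $x$ obtained from (6) by replacing each $\rho_j$ with $\psi_j$. In both models, it is within $C\delta$ of $s_i$ in $L^2$, where $C$ depends only on the mechanisms. Apply (7) to both models, with the unsmoothed law as $Q$. The square roots of their profile entries differ by at most $2C\delta+o(1)$, uniformly in $\alpha$. The entries are uniformly bounded and $\delta$ is arbitrary, so the claim follows.

For fixed $\eta>0$, the joint density is a mixture of fixed positive densities $p^m$ with finite Fisher information, and the weights are continuous in $\alpha$. The integrand $(\partial_ip_W)^2/p_W$ is continuous in $\alpha$. By convexity, it is bounded by the integrable function $\sum_m(\partial_ip_W^m)^2/p_W^m$. Dominated convergence shows that the profile is continuous in $\alpha$.

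Finally, multiply the $j$th variable by $(n/\beta_j)^{1/2}$. This preserves smoothness and continuity in $\alpha$, and it multiplies row $j$ by $\beta_j/n$. By (13), choosing first $n$ large, then $a$ large, and then $\eta$ small puts the profile within $\epsilon$ of $\sum_k\alpha_ke_k$ throughout $\mathcal A$. ∎
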